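# Optimal Fair Representations in Polynomial Time, Without Learning the Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Gitiaux and Rangwala showed that Gaussian noise makes the demographic parity of a representation certifiable against every downstream classifier. For a representation that preserves $d$ features, their bound requires $e^{\Omega(d)}$ samples, and it does not say how to find a good encoder. We give algorithms for both tasks whose time and sample size are polynomial in $d$. The sensitive attribute may depend on the features arbitrarily. The feature distribution is unknown and may be any subpopulation of a strongly log-concave distribution or, more generally, of a distribution whose Gaussian tilts have bounded covariance. We prove that one class of constant-degree polynomial auditors is nearly as strong as all classifiers, simultaneously for all encoders of bounded cost. Adversarial training against this class reaches the globally optimal trade-off between cost and disparity within any fixed error. In particular, one can efficiently learn a fair representation that needs no sensitive attribute at deployment and differs from the features only by small noise and a displacement of dimension-free length. In contrast, estimating the smoothed feature distribution requires $d^{\Omega(\log d)}$ samples.

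## 1 Introduction

A **data controller** who shares records with outside **data processors** cannot know which models they will build. Fair representation learning [2] asks her to transform the records so that no such model can discriminate. The usual method trains an encoder against one adversarial auditor [3, 4]. Gitiaux and Rangwala [1] found that other processors can still recover the sensitive attribute. They proposed placing an additive Gaussian white noise (AWGN) channel after the encoder, and proved that the disparity of the worst processor can then be estimated at rate $n^{-1/2}$.

Two obstacles remain. The constant in that rate is exponential in the information the representation carries. Moreover, nothing guarantees that training finds a good encoder. *Can a controller efficiently learn an optimal high-dimensional representation whose fairness holds for all processors?*

We answer yes, under a nonparametric condition on the features alone.

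1. For every encoder of bounded cost, an efficiently trained polynomial auditor comes within $\varepsilon$ of the worst processor (Theorem 2.1).
2. Adversarial training against these auditors finds an encoder that is $\varepsilon$-optimal among all measurable randomized encoders (Theorem 3.1).
3. The same holds for encoders that see only noisy features and no sensitive attribute. For these, any level of fairness is attainable at a cost independent of $d$ (Theorem 3.2).
4. Under the same condition, the smoothed features cannot be learned in total variation from polynomially many samples (Theorem 2.2).

The main difficulty is that an encoder can destroy the structure assumed of the features. It may fold or quantize them, and it is chosen to defeat the auditor. We show that the AWGN channel limits what a short displacement can hide, uniformly over encoders. The channel also reduces the encoder's best response, a nonconvex problem in $d$ variables, to a problem in constantly many variables.

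**Related work.** Existing guarantees against all processors restrict the representation to finitely many cells [5], assume accurate density estimates [6], or use smoothed empirical measures [1, 8, 9], whose worst-case convergence has constants exponential in $d$. Linear concept erasure [7] is efficient but covers only linear processors. Optimal transport gives population-level repairs [10], and efficient high-dimensional transport is known from a product source with oracle access to the distributions [11]. We know of no earlier polynomial-time guarantee against all processors for near-lossless representations of an unknown nonparametric population.

Our starting tool, Lemma 5.1, is not a contribution of this paper. Bizeul and Klartag studied polynomial approximation under log-concave measures [12] and announced the strongly log-concave case. A proof appears in [13, Theorem 40], and Chandrasekaran et al. [14] develop the method for localization schemes. The underlying computation goes back to Klartag and Putterman [15]. We prove the version we need. Covariance bounds on tilts are a standard hypothesis in sampling [16], and the heat-flow identity in Lemma 5.2 is also standard [20]. Our training loop follows the Lagrangian game of [17] and the stochastic saddle-point analysis of [18]. Optimizing a tensor through a low-rank approximation is an idea from [19]. The new ingredients are the auditor class that is complete uniformly over encoders, the efficient best response, and their consequences.

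## 2 Certifying High-Dimensional Representations

### 2.1 Background

The controller samples independent copies of $(X,S)\in\mathbb R^d\times\{0,1\}$. We take the groups to be equally likely and put $H=2S-1$. (For another known proportion $\pi$, the proofs apply to $H=S-\pi$, and disparities are divided by $2\pi(1-\pi)$.) Throughout, $G,G',G^0$ are fresh standard Gaussian vectors.

An encoder $t$ is a possibly randomized map from $(X,S)$ to $\mathbb R^d$. Its displacement, cost and smoothed representation are
$$D=t(X,S)-X,\qquad \operatorname{cost}(t)=E|D|^2,\qquad Z=X+D+\sigma G.$$
The cost is summed over all $d$ coordinates.

**Definition 2.1 (Demographic parity certificate [1]).** For a processor $f:\mathbb R^d\to[0,1]$, let $\Delta(f,t_\sigma)=|E[f(Z)\mid S=1]-E[f(Z)\mid S=0]|$. The certificate is
$$\Delta^*(t_\sigma)=\sup_f\Delta(f,t_\sigma)=E\big|E[H\mid Z]\big|.$$

The supremum includes computationally unbounded processors who know the encoder and the distribution.

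**Definition 2.2 (Stable population).** A probability measure $\mu$ with all exponential moments is *$C$-stable* if every tilt
$$\mu_{\tau,\theta}(dx)\propto e^{\langle\theta,x\rangle-\tau|x|^2/2}\mu(dx),\qquad \tau\ge0,\ \theta\in\mathbb R^d,$$
has covariance at most $CI$. The population is *$(C,B)$-stable* if the law of $X$ is at most $B\mu$ for some $C$-stable $\mu$.

The controller knows $C$ and $B$, but not $\mu$. The definition places no condition on the law of $S$ given $X$.

**Examples:** The following measures are $C$-stable.

- Strongly log-concave measures $e^{-V}dx$ with $\nabla^2V\succeq I/C$, by the Brascamp–Lieb inequality.
- Products of any number of arbitrary blocks, each of diameter at most $\sqrt C$. A single block covers the bounded setting of [1].
- Ising models proportional to $e^{\langle x,Jx\rangle/2+\langle b,x\rangle}$ on $\{\pm1\}^d$ with $0\preceq J\preceq(1-1/C)I$ (see [16]).

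The factor $B$ permits any selection rule that keeps at least a $1/B$ share of such a population.

Some assumption is unavoidable. Let $X$ be uniform on $e^{d}$ widely separated points, and let $S$ be either independent of $X$ or a random balanced function of it. The identity encoder then has certificate $0$ or nearly $1$. Telling these cases apart takes exponentially many samples.

**Efficiency.** Fix $C,B$, a noise level $\sigma>0$, a budget $v>0$ and an accuracy $\varepsilon\in(0,1)$. Put
$$\kappa=C+\sigma^2\ \text{ in the strongly log-concave case},\qquad \kappa=\sigma^2e^{C/\sigma^2}\ \text{ in general}.$$
An algorithm is *efficient* if, for all $d\ge2$ and $\beta\in(0,1)$, it succeeds with probability $1-\beta$ using $c\,d^{O(k)}\beta^{-O(1)}$ samples and operations, where
$$k\le\operatorname{poly}(\kappa,v,1/\sigma,1/\varepsilon,\log B).$$
Here and below, $c$ denotes constants that depend only on the fixed parameters. We count real arithmetic operations, allowing standard linear algebra and Gaussian sampling.

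### 2.2 Sufficient Condition

Write $[x]$ for $x$ clipped to $[-1,1]$, and $\mathcal P_k$ for the polynomials of degree at most $k$.

**Theorem 2.1.** *Let the population be $(C,B)$-stable. Given black-box access to any fixed encoder $t$ of cost at most $v$, an efficient algorithm finds $p\in\mathcal P_k$ such that the auditor $f_n=(1+[p])/2$ satisfies*
$$\Delta^*(t_\sigma)-\Delta(f_n,t_\sigma)\le\varepsilon.$$

Evaluating $f_n$ on new records therefore gives both upper and lower confidence bounds for the certificate. No regularity of $t$ is needed.

To describe the auditor, let $Q$ be the law of $X+\sigma G$, and set $R=\sqrt{2v/\varepsilon}$ and $\Lambda=e^{R^2/(2\sigma^2)}$. The auditor maximizes the concave objective
$$A(t,p)=E[Hp(Z)]-\frac{\Lambda^2}{\varepsilon}\,E_Q\big(|p|-1\big)_+^2. \tag{1}$$
The penalty keeps $p$ close to a bounded function. It is computed without the encoder, so $A$ is affine under mixtures of encoders.

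### 2.3 Auditing versus Density Estimation

The plug-in auditor of [1] first estimates the smoothed densities. That step is impossible with polynomially many samples, even for the identity encoder.

**Theorem 2.2.** *Fix $\sigma>0$. Suppose an estimator uses $n$ samples from $\mu$ and returns $\mu*\mathcal N(0,\sigma^2I)$ within total variation $1/4$, with probability $2/3$, for every $\mu=e^{-V}dx$ with $\nabla^2V\succeq I/2$. Then $n\ge d^{\Omega(\log d)}$.*

## 3 Optimal Smooth and Fair Representations

### 3.1 Convergence of Adversarial Training

Define the population frontier
$$\mathrm{OPT}(v)=\inf\{\Delta^*(t_\sigma):\operatorname{cost}(t)\le v\}.$$
Any encoder–decoder pair with squared reconstruction error at most $v$ can be composed into one encoder of cost at most $v$. Neither decoding nor noise increases disparity. Thus no such pair, whatever its latent space, has disparity below $\mathrm{OPT}(v)$.

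The training procedure uses the Lagrangian
$$L(t;p,\alpha)=A(t,p)+\alpha\,(\operatorname{cost}(t)-v).$$

1. From $N$ records, form the empirical $L^2(Q)$ norm $\|\cdot\|_N$ on $\mathcal P_k$. Let $\mathcal W=\{p:\|p\|_N\le3\}\times[0,9/\varepsilon]$, and start at $(p_1,\alpha_1)=0$.
2. In round $i\le N$, let $t_i$ choose a displacement that approximately minimizes
$$H\,E_Gp_i(X+D+\sigma G)+\alpha_i|D|^2\qquad\text{over }|D|\le R. \tag{2}$$
3. Using one new record, take a projected stochastic gradient ascent step on $L(t_i;\cdot)$ over $\mathcal W$. The step size is $N^{-1/2}$, in the geometry of $\|\cdot\|_N$.
4. After $N$ rounds, return the encoder $\hat t$ that applies a uniformly random $t_i$ to each record.

**Theorem 3.1.** *For every $(C,B)$-stable population, this procedure, run with accuracy $\varepsilon/8$, is efficient and returns an encoder with*
$$\operatorname{cost}(\hat t)\le v+\varepsilon,\qquad \Delta^*(\hat t_\sigma)\le\mathrm{OPT}(v)+\varepsilon.$$
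*Its displacement is always $O(\sqrt{v/\varepsilon})$, and it encodes a record in $c\,d^{O(k)}$ operations.*

### 3.2 Learning Attribute-Blind Representations

The encoders of [1] do not see $S$. Call an encoder *blind* if it sees only $Y=X+\sigma G^0$. Its representation is $Z=Y+D+\sigma G$, and its cost is $E|D|^2$. Let $\mathrm{OPT}_{\rm blind}(v)$ be the corresponding frontier.

**Theorem 3.2.** *For every $(C,B)$-stable population, an efficient algorithm returns a blind encoder with the guarantees of Theorem 3.1 relative to $\mathrm{OPT}_{\rm blind}(v)$. Moreover,*
$$\mathrm{OPT}_{\rm blind}(v)\le\sqrt{8B\kappa/v}.$$

**Corollary 3.1.** *Fix $C,B,\sigma$ and $\delta\in(0,1)$. For every $(C,B)$-stable population, polynomially many samples and operations suffice to learn a blind encoder with $\Delta^*\le\delta$ whose representation is*
$$Z=X+\sigma(G^0+G)+D,\qquad |D|\le c.$$
*For every unit vector $e$ orthogonal to a subspace of dimension at most $c$, we have $E\langle e,Z-X\rangle^2\le9\sigma^2$.*

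For standard Gaussian features and $\sigma<1/2$, the rate–distortion bound shows that this representation carries $\Omega(d)$ nats. Its $\chi^2$ mutual information with $X$, which governs the guarantee of [1], is therefore exponential in $d$.

## 4 Conclusion

For stable populations, an AWGN channel makes a tractable auditor nearly as strong as every processor, and adversarial training then reaches the optimal frontier. Neither step requires learning the distribution.

The algorithms are polynomial but not practical as stated. The exponent grows with $1/\sigma$ and $1/\varepsilon$, the constants are very large, and we do not determine the best exponent. Stability is an assumption that the algorithms do not verify.

## 5 Appendix - Proofs of Results

We prove Theorems 2.1 and 3.1 for any pair $(X,H)$ with $|H|\le1$ and $\operatorname{law}(X)\le B\mu$. Encoders may see $(X,H)$, and we write
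$$\Delta(t)=E|E[H\mid Z]|=\sup_{|f|\le1}E[Hf(Z)].$$
Let $\nu=\mu*\mathcal N(0,\sigma^2I)$, so that $Q\le B\nu$. The norm of $L^2(Q)$ is denoted $\|\cdot\|$. Set
$$J=\frac2{\sigma^4}\Big[R^2+4C\Big(\log B+\frac{R^2}{2\sigma^2}+1\Big)\Big],\qquad r_0=\min\Big(\sigma^2,\frac{\varepsilon^2}J\Big),\qquad k=\Big\lceil\frac{4\kappa}{r_0}\log\frac{\sqrt B\Lambda}{\varepsilon}\Big\rceil.$$
This $k$ has the size stated in Section 2.1.

Call an encoder *short* if $|D|\le R$. An encoder of cost at most $v$ can be made short by setting $D=0$ whenever $|D|>R$. This does not increase its cost. It changes $E[Hf(Z)]$ by at most $2v/R^2=\varepsilon$ for every $|f|\le1$.

The Hessian of a log-Laplace transform is a tilted covariance. Hence every tilt of a $C$-stable measure is sub-Gaussian about its mean, with variance proxy $C$.

### 5.1 Proof of Theorem 2.1

**Lemma 5.1 (cf. [13–15]).** *Let $W\sim\nu$, $0<r\le\sigma^2$ and $j\ge0$. If $g\in L^2(\nu)$ is orthogonal to $\mathcal P_j$, then*
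$$E\big(E[g(W)\mid W+\sqrt rG']\big)^2\le e^{-(j+1)r/(2\kappa)}\,Eg(W)^2.$$

*Proof.* **Covariances.** Write $W=X_0+\sigma G$ with $X_0\sim\mu$. After tilting by $(\tau,\theta)$, the law of $X_0$ is a tilt of $\mu$. Given $X_0$, the vector $W$ is then Gaussian with mean $(X_0+\sigma^2\theta)/(1+\sigma^2\tau)$ and covariance $\sigma^2I/(1+\sigma^2\tau)$. So the covariance $\Sigma(\tau,\theta)$ of $\nu_{\tau,\theta}$ is at most $a(\tau)I$, where
$$a(\tau)=\frac{C}{(1+\sigma^2\tau)^2}+\frac{\sigma^2}{1+\sigma^2\tau}.$$
In particular, $\nu$ is $(C+\sigma^2)$-stable. In the strongly log-concave case, the potential of $\nu$ has Hessian at least $I/\kappa$, and we take $a(\tau)=\kappa/(1+\kappa\tau)$ instead. In both cases,
$$\exp\int_0^\tau a\le\kappa(\tau+\sigma^{-2}). \tag{3}$$

**Setup.** Bounded functions minus their projections on $\mathcal P_j$ are dense in $\mathcal P_j^\perp$. We may therefore assume that $g\neq0$ has polynomial growth. Define
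$$\Psi(\tau,\theta)=\int e^{\langle\theta,x\rangle-\tau|x|^2/2}d\nu,\qquad m=\nabla\log\Psi,\qquad M(\tau,\theta)=\int g\,d\nu_{\tau,\theta}.$$
The mean $m$ is Lipschitz in $\theta$, and the tilts are uniformly sub-Gaussian. All derivatives of $M$ and $m$ are polynomials in tilted moments. They therefore grow polynomially in $\theta$, locally uniformly in $\tau\ge0$. This justifies the differentiations and integrations by parts below.

Put $\theta_\tau=\tau W+\sqrt\tau G'$ and $w(\tau)=EM(\tau,\theta_\tau)^2$. The quantity to be bounded is $w(1/r)$. We have $w\le Eg^2$. Also $w(\tau)>0$ for $\tau>0$, because Gaussian convolution is injective.

**A differential inequality.** The density of $\theta_\tau$ is $\Psi$ times the $\mathcal N(0,\tau I)$ density. Both $\Psi$ and $M\Psi$ are annihilated by $\partial_\tau+\frac12\operatorname{tr}\nabla^2$. With $\mathcal D=\partial_\tau+m\cdot\nabla+\frac12\operatorname{tr}\nabla^2$, it follows that
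$$\frac d{d\tau}EF(\tau,\theta_\tau)=E\,\mathcal DF,\qquad \mathcal DM=0,\qquad \mathcal D\nabla M=-\Sigma\nabla M.$$
Consequently,
$$w'=E|\nabla M|^2,\qquad w''=E\|\nabla^2M\|_{HS}^2-2E\langle\nabla M,\Sigma\nabla M\rangle.$$
Write the density of $\theta_\tau$ as $e^{-\psi}$, so that $\nabla^2\psi=I/\tau-\Sigma$. Let $\mathcal L=\operatorname{tr}\nabla^2-\nabla\psi\cdot\nabla$. Integration by parts gives $w'=-E[M\mathcal LM]$ and Bochner's identity
$$E(\mathcal LM)^2=E\|\nabla^2M\|_{HS}^2+w'/\tau-E\langle\nabla M,\Sigma\nabla M\rangle.$$
By Cauchy–Schwarz, $w''\ge(w')^2/w-w'/\tau-aw'$. Equivalently, for $\ell=\tau w'/w$, the function $\ell(\tau)\exp\int_0^\tau a$ is nondecreasing.

**Behavior at zero.** Orthogonality gives $\partial_\tau^i\partial_\theta^\gamma(M\Psi)(0,0)=0$ whenever $2i+|\gamma|\le j$. By Leibniz's rule, the same holds for $M$. Taylor's theorem then gives $w(\tau)=O(\tau^{j+1})$, with a constant that may depend on $d$ and $g$. The limit $\ell(0+)$ exists by monotonicity. It is at least $j+1$, since otherwise integrating $w'/w=\ell/\tau$ would contradict this estimate.

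Combining these facts with (3),
$$\log\frac{Eg^2}{w(1/r)}\ge\int_{1/r}^\infty\frac{(j+1)\,d\tau}{\kappa\tau(\tau+\sigma^{-2})}=\frac{(j+1)\sigma^2}{\kappa}\log\Big(1+\frac r{\sigma^2}\Big)\ge\frac{(j+1)r}{2\kappa}.\qquad\square$$

Now let $|f|\le1$ and $F(z)=Ef(z+\sqrt{r_0}G')$. Let $p$ be the $L^2(\nu)$ projection of $F$ on $\mathcal P_k$, and put $g=F-p$. Then
$$\|g\|_{L^2(\nu)}^2=E[g(W)f(W+\sqrt{r_0}G')]\le e^{-(k+1)r_0/(4\kappa)}\|g\|_{L^2(\nu)}.$$
Since $Q\le B\nu$, the choice of $k$ yields
$$\|F-p\|\le\varepsilon/\Lambda. \tag{4}$$

The next lemma shows that a little extra noise barely affects the best predictor of $H$. It holds for every short encoder, even if the encoded features are not stable.

**Lemma 5.2.** *For a short encoder, let $Z'=Z+\sqrt{r_0}G'$. Then $E\big(E[H\mid Z]-E[H\mid Z']\big)^2\le\varepsilon^2$.*

*Proof.* For $u\ge\sigma^2$, let $Z_u=X+D+\sqrt uG$ have density $q_u$, and let $h_u(z)=E[H\mid Z_u=z]$. Both $q_u$ and $h_uq_u$ solve the heat equation. Hence
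$$\big(\partial_u-\tfrac12\operatorname{tr}\nabla^2\big)(h_u^2q_u)=-q_u|\nabla h_u|^2.$$
The derivatives involved are bounded by multiples of the integrable function $q_u(z)E[1+|G|^2\mid Z_u=z]$. We may therefore integrate over $z$ and $u$. Since $E[H\mid Z']=E[E[H\mid Z]\mid Z']$, we obtain
$$E\big(E[H\mid Z]-E[H\mid Z']\big)^2=\int_{\sigma^2}^{\sigma^2+r_0}E|\nabla h_u(Z_u)|^2\,du.$$
It suffices to bound the integrand by $J$.

Bayes' formula gives $\nabla h_u(z)=u^{-1}\operatorname{Cov}(H,X+D\mid Z_u=z)$. The covariance with $D$ has norm at most $R$.

For the covariance with $X$, let $\rho_z$ be the law of $X$ given $Z_u=z$. Compare it with $\mu_z=\mu_{1/u,z/u}$, the law of $X_0\sim\mu$ given $X_0+\sqrt uG=z$. The chain rule and convexity of relative entropy give
$$E\,\mathrm{KL}(\rho_{Z_u}\|\mu_{Z_u})\le\mathrm{KL}\big((X,Z_u)\,\|\,(X_0,X_0+\sqrt uG)\big)\le\log B+\frac{R^2}{2u}.$$
Let $m_z$ be the mean of $\mu_z$. For every unit vector $e$, sub-Gaussianity gives $\int\exp\big(\langle e,x-m_z\rangle^2/(4C)\big)d\mu_z\le\sqrt2$. The variational formula for relative entropy now gives
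$$|\operatorname{Cov}(H,X\mid Z_u=z)|^2\le\sup_{|e|=1}\int\langle e,x-m_z\rangle^2d\rho_z\le4C\big(\mathrm{KL}(\rho_z\|\mu_z)+1\big).$$
Together, these bounds show $E|\nabla h_u|^2\le J$. $\square$

**Lemma 5.3.** *For every short encoder $t$:*

*(i) every $p\in\mathcal P_k$ satisfies $A(t,p)\le E\big[H\,[p(Z)]\big]+\varepsilon\le\Delta(t)+\varepsilon$;*

*(ii) some $p\in\mathcal P_k$ with $\|p\|\le2$ satisfies $A(t,p)\ge\Delta(t)-3\varepsilon$.*

*Proof.* The likelihood ratio of $\mathcal N(x+D,\sigma^2I)$ to $\mathcal N(x,\sigma^2I)$ has second moment at most $\Lambda^2$. Applying Cauchy–Schwarz conditionally on $(X,D)$ and then averaging gives
$$E|\phi(Z)|\le\Lambda\|\phi\|\qquad\text{for every }\phi\in L^2(Q). \tag{5}$$
For (i), put $b=\|p-[p]\|$. Clipping changes the first term of (1) by at most $\Lambda b$, and $\Lambda b-\Lambda^2b^2/\varepsilon\le\varepsilon$.

For (ii), take $f(z')=\operatorname{sign}E[H\mid Z'=z']$, and let $F,p$ be as in (4). By Lemma 5.2,
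$$E[HF(Z)]=E|E[H\mid Z']|\ge\Delta(t)-\varepsilon.$$
Replacing $F$ by $p$ loses at most $\varepsilon$, by (4) and (5). Since $|F|\le1$, the penalty in (1) is at most $\varepsilon$, and $\|p\|\le2$. $\square$

**Lemma 5.4.** *Let $\Phi$ be the vector of an $L^2(Q)$-orthonormal basis of $\mathcal P_k$. Then $E_Q|\Phi|^4\le c\,d^{4k}$.*

*Proof.* Translate so that $\mu$ is centered, and let $\|p\|\le1$. By Markov's inequality, some $x_0$ satisfies both $|x_0|^2\le3BCd$ and $Ep(x_0+\sigma G)^2\le3$. Expand $p(x_0+\sigma\,\cdot)$ in orthonormal Hermite polynomials. There are at most $(d+1)^k$ of them, and each is bounded by $c(1+|x|)^k$. Therefore
$$|\Phi(z)|=\sup_{\|p\|\le1}|p(z)|\le c\,d^{k/2}(\sqrt d+|z|)^k.$$
Finally, $E_Q|z|^{4k}\le c\,d^{2k}$, because $Q\le B\nu$ and $\nu$ is sub-Gaussian. $\square$

The empirical Gram matrix of $\Phi$ thus has mean squared Frobenius error at most $c\,d^{4k}/N$. Take $N=\lceil c\,d^{8k}/\beta^2\rceil$ with $c$ large. With probability at least $1-\beta/2$,
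$$\tfrac12\|p\|^2\le\|p\|_N^2\le2\|p\|^2\qquad(p\in\mathcal P_k).$$
We condition on this event. The ball $\{\|p\|_N\le3\}$ then contains $\{\|p\|\le2\}$ and lies in $\{\|p\|\le5\}$.

**Lemma 5.5.** *Suppose each $t_i$ is short and determined by the past. With probability at least $1-\beta/2$, the iterates $\omega_i=(p_i,\alpha_i)$ satisfy*
$$\sup_{\omega\in\mathcal W}\frac1N\sum_i\big(L(t_i;\omega)-L(t_i;\omega_i)\big)\le\varepsilon.$$
*The same holds if $\alpha$ is fixed at $0$ throughout.*

*Proof.* Let $\hat\Phi$ be an orthonormal basis for $\|\cdot\|_N$, so that $|\hat\Phi|^2\le2|\Phi|^2$. From the new record, form $Z$ using $t_i$, and form $Z^0=X+\sigma G$. An unbiased gradient is
$$g_i=\Big(H\hat\Phi(Z)-\frac{2\Lambda^2}{\varepsilon}\big(p_i(Z^0)-[p_i(Z^0)]\big)\hat\Phi(Z^0),\ |D|^2-v\Big).$$
By (5), Lemma 5.4 and $|p_i|\le5|\Phi|$, its conditional second moment is at most $c\,d^{4k}$.

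Projection is nonexpansive and $\mathcal W$ has diameter at most $c$. Telescoping $|\omega_i-\omega|^2$ gives
$$\sum_i\langle g_i,\omega-\omega_i\rangle\le c\sqrt N+\frac1{2\sqrt N}\sum_i|g_i|^2.$$
The errors $\xi_i=\nabla L(t_i;\omega_i)-g_i$ are martingale differences. By concavity, $N$ times the supremum in the lemma is at most
$$c\sqrt N+\frac1{2\sqrt N}\sum_i|g_i|^2+c\Big|\sum_i\xi_i\Big|+\Big|\sum_i\langle\xi_i,\omega_i\rangle\Big|.$$
This is nonnegative and has expectation at most $c\,d^{4k}\sqrt N$. Markov's inequality finishes the proof. $\square$

To prove Theorem 2.1, replace $t$ by its short version $t'$. Run the ascent with $t_i=t'$ and $\alpha=0$, and let $p$ be the average of the $p_i$. Concavity and Lemmas 5.3(ii) and 5.5 give $A(t',p)\ge\Delta(t')-4\varepsilon$. By Lemma 5.3(i), the test $[p]$ is within $5\varepsilon$ of optimal for $t'$. It is therefore within $7\varepsilon$ of optimal for $t$. Rescale $\varepsilon$. $\square$

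### 5.2 Proof of Theorem 2.2

Let $b=\lfloor\sqrt d\rfloor$, and let $\gamma_b$ be the standard Gaussian measure on $\mathbb R^b$. Let $U_\rho$ be the Ornstein–Uhlenbeck operator, which multiplies Hermite degree $j$ by $\rho^j$. Put $\rho=1/(2\sqrt{1+\sigma^2})$, and take the largest odd $j$ with $(\rho/3)^{2j}\ge d^{-1/4}$. Then $j=\Theta(\log d)$.

The Hermite space of degree $j$ has dimension at least $T=\binom bj=d^{\Omega(\log d)}$. Its unit ball contains $2^T$ polynomials at mutual distance at least $1/2$. Each such $p$ has $\|p\|_4^2\le3^j$, by Gaussian hypercontractivity.

Put $K=8\cdot3^j$ and $F_p=[p/K]$. This function is odd, and
$$\|KF_p-p\|_2\le\|p\|_4^2/K\le1/8.$$
Thus, for $p\ne p'$, the degree-$j$ part of $F_p-F_{p'}$ has norm at least $1/(4K)$.

Let $\mu_p$ consist of $b$ independent blocks with law $(1+\frac18U_{1/2}F_p)\gamma_b$, padded with standard Gaussian coordinates. Differentiating the Gaussian kernel gives $\|\nabla^2U_{1/2}F_p\|_{op}\le1$. Hence $\nabla^2\log(1+\frac18U_{1/2}F_p)\preceq I/7$, and $\mu_p$ belongs to the stated class.

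After adding noise and rescaling, each block has density $1+\frac18U_\rho F_p$ relative to $\gamma_b$. These densities lie in $[7/8,9/8]$, and their mutual $L^2$ distances are at least $(\rho/3)^j/256$. Their squared Hellinger distances are therefore $\Omega(d^{-1/4})$. Over $b$ blocks, the Hellinger affinity is $\exp(-\Omega(d^{1/4}))$. For large $d$, the smoothed laws are more than $1/2$ apart in total variation, so the estimator identifies $p$ with probability $2/3$.

On the other hand, $\mathrm{KL}(\mu_p\|\mu_{p'})\le b\log(9/7)$. Fano's inequality gives $n=\Omega(T/b)=d^{\Omega(\log d)}$. $\square$

### 5.3 Proof of Theorem 3.1

**Lemma 5.6.** *Given $p\in\mathcal P_k$ with $\|p\|\le5$ and $\alpha\in[0,9/\varepsilon]$, there is a short encoder $t$, computable in $c\,d^{O(k)}$ operations per record, such that*
$$L(t;p,\alpha)\le L(t';p,\alpha)+\varepsilon\qquad\text{for every short }t'.$$

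*Proof.* Up to terms independent of the encoder, $L$ is the expectation of (2). Fix a record with features $x$, and put
$$F(D)=Ep(x+D+\sigma G),\qquad q(x)^2=Ep(x+\sigma G)^2.$$
The coefficients of $F$ can be computed from those of $p$. On polynomials in $D$, consider the Hilbert norm
$$\|\phi\|_*^2=\sum_{j\ge0}\frac{\sigma^{2j}}{j!}\|\nabla^j\phi(0)\|_{HS}^2.$$
Parseval's identity for Hermite expansions gives $\|F\|_*=q(x)$. Taylor's formula and Cauchy–Schwarz give
$$|\phi(D)|\le\Lambda\|\phi\|_*\qquad(|D|\le R). \tag{6}$$

The matrix $\Gamma_{ab}=\langle\partial_aF,\partial_bF\rangle_*$ is positive semidefinite, and
$$\operatorname{tr}\Gamma=\sum_{j<k}\frac{\sigma^{2j}}{j!}\|\nabla^{j+1}F(0)\|_{HS}^2\le\frac{k\,q(x)^2}{\sigma^2}.$$
Let $\mathcal E$ be the span of its top $s$ eigenvectors, or all of $\mathbb R^d$ if $d\le s$. For every unit vector $e\perp\mathcal E$, we have $\|\partial_eF\|_*^2\le kq(x)^2/(s\sigma^2)$. By (6), projecting a point of the $R$-ball onto $\mathcal E$ changes $F$ by at most
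$$R\Lambda q(x)\sqrt{k/s}\,/\sigma.$$
The projection does not increase $\alpha|D|^2$.

Again by (6), the objective (2) is Lipschitz on the ball with constant $\Lambda q(x)\sqrt k/\sigma+18R/\varepsilon$. Search a grid in the $R$-ball of $\mathcal E$. Both $s$ and the mesh can be chosen independently of $d$ and $x$ so that the best grid point is within $\varepsilon(1+q(x))/6$ of the minimum of (2). The grid has at most $c$ points. Since $Eq(X)\le\|p\|\le5$, the expected error is at most $\varepsilon$. $\square$

Use these encoders as the $t_i$. Shortening a near-optimal encoder gives a short $t^*$ with cost at most $v$ and $\Delta(t^*)\le\mathrm{OPT}(v)+2\varepsilon$. By Lemmas 5.6 and 5.3(i),
$$L(t_i;\omega_i)\le L(t^*;\omega_i)+\varepsilon\le\mathrm{OPT}(v)+4\varepsilon.$$
Since $L$ is affine under mixtures of encoders, Lemma 5.5 yields
$$\sup_{\omega\in\mathcal W}L(\hat t;\omega)\le\mathrm{OPT}(v)+5\varepsilon.$$
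Lemma 5.3(ii) holds for every short encoder, including the learned $\hat t$. Therefore
$$\Delta(\hat t)+\frac9\varepsilon\big(\operatorname{cost}(\hat t)-v\big)_+\le\mathrm{OPT}(v)+8\varepsilon\le9.$$
So $\Delta(\hat t)\le\mathrm{OPT}(v)+8\varepsilon$ and $\operatorname{cost}(\hat t)\le v+\varepsilon$. There are $N$ rounds, each using $c\,d^{O(k)}$ operations. Replacing $\varepsilon$ by $\varepsilon/8$ proves the theorem. $\square$

### 5.4 Proof of Theorem 3.2

**Learning.** The vector $Y$ has law $Q$. Let $h(y)=E[H\mid Y=y]$, and define
$$f(y')=E[H\mid Y+\sqrt{r_0}G'=y'],\qquad F(y)=Ef(y+\sqrt{r_0}G').$$
Lemma 5.2 with $D=0$ and Jensen's inequality give $\|h-F\|\le\varepsilon$. By (4), $h$ is within $2\varepsilon$ of $\mathcal P_k$.

The projection of $h$ on $\mathcal P_k$ has coefficient vector $E[H\Phi(Y)]$, of norm at most $1$. By Lemma 5.4, the empirical versions of this vector and of the Gram matrix have mean squared errors at most $c\,d^{4k}/n$. Least squares with $n=\lceil c\,d^{4k}/\beta\rceil$ therefore finds the projection within $\varepsilon$, with probability $1-\beta$. Clipping gives a function $\hat h$ with $|\hat h|\le1$ and $\|\hat h-h\|\le3\varepsilon$.

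For every blind encoder, $S-Y-Z$ is a Markov chain. Hence
$$\Big|\,\Delta^*(t_\sigma)-E\big|E[\hat h(Y)\mid Z]\big|\,\Big|\le E|h(Y)-\hat h(Y)|\le3\varepsilon.$$
Apply Theorem 3.1, on new records, to the pair $(Y,\hat h(Y))$. This is allowed because $Q\le B\nu$, and $\nu$ is $(C+\sigma^2)$-stable and strongly log-concave whenever $\mu$ is. The parameter $\kappa$ grows by a factor of at most $e$. Encoders of this pair are exactly the blind encoders. The output therefore has disparity at most $\mathrm{OPT}_{\rm blind}(v)+7\varepsilon$. Rescale $\varepsilon$ and $\beta$.

**The frontier.** Let $\phi$ be 1-Lipschitz and $W\sim\nu$. The potential of $\nu$ has Hessian
$$I/\sigma^2-\operatorname{Cov}(X_0\mid W)/\sigma^4\succeq-CI/\sigma^4.$$
For small $r$, the law of $W$ given $W+\sqrt rG'$ is thus strongly log-concave. Lemma 5.1 with $j=0$ and the Brascamp–Lieb inequality give
$$\big(1-e^{-r/(2\kappa)}\big)\operatorname{Var}_\nu\phi\le E\operatorname{Var}\big(\phi(W)\mid W+\sqrt rG'\big)\le\frac1{1/r-C/\sigma^4}.$$
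Letting $r\to0$ yields $\operatorname{Var}_\nu\phi\le2\kappa$.

Since $E_Qh=0$ and $|h|\le1$, it follows that $E_Q[h\phi]\le\sqrt{2B\kappa}$. By Kantorovich–Rubinstein duality, the equal-mass measures $h_+Q$ and $h_-Q$ have a coupling $\Pi$ with
$$\int|y-y'|\,d\Pi\le\sqrt{2B\kappa}.$$
Define a blind encoder as follows. If $h(y)>0$, draw $y'$ from $\Pi(\cdot\mid y)$ and move to it when $|y-y'|\le\sqrt v$. In every other case, stay at $y$.

This encoder has cost at most $v$. The moved positive mass cancels the negative mass to which it is coupled. By Markov's inequality, at most $\sqrt{2B\kappa/v}$ of each sign remains. The disparity is therefore at most $\sqrt{8B\kappa/v}$, and the final noise cannot increase it. $\square$

### 5.5 Proof of Corollary 3.1

Apply Theorem 3.2 with $v=32B\kappa/\delta^2$ and $\varepsilon=\delta/2$. This gives $\Delta^*\le\delta$ and a displacement bounded independently of $d$.

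The matrix $E[DD^\top]$ has trace at most $v+1$, so at most $(v+1)/\sigma^2$ of its eigenvalues exceed $\sigma^2$. If a unit vector $e$ is orthogonal to the corresponding eigenvectors, then
$$\big(E\langle e,Z-X\rangle^2\big)^{1/2}\le\sqrt2\,\sigma+\sigma\le3\sigma.\qquad\square$$
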